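# A Degeneracy Bound for the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners that compress the same data equally well need not arrive at the same representation. We bound this freedom for the information bottleneck (IB). Suppose a representation extracts $R$ nats and is nearly optimal over a short interval of the trade-off parameter. We prove that it is equivalent, up to a small fraction of $R$, to a description that retains only $O(R)$ nats of it. The constant is independent of the dimension, the alphabets and the data distribution. For finite alphabets, it follows that one random codebook of size $e^{O(R)}$ serves all such representations. We also bound the number of examples needed to identify an exactly optimal category, with a residual error controlled by the response of the rate to the trade-off parameter. Gaussian variables show that the linear dependence on $R$ is optimal and that the constant must diverge at their learning onset.

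## 1 Information Bottleneck

Useful categories can often be taught with a handful of examples. This would be impossible if every grouping of the data were a plausible category, because the number of groupings grows explosively with dimension. We ask whether efficient compression, with no other assumption, is enough to make the good categories few.

The IB method gives this question a precise form [1]. A source $X$ is encoded into a representation $Z$ in order to predict a target $Y$, subject to $Z\leftrightarrow X\leftrightarrow Y$. The loss and the excess loss are

$$
L_\beta(Z)=I(Z;X)-\beta I(Z;Y),\qquad
\Delta_\beta(Z)=L_\beta(Z)-\inf_U L_\beta(U). \tag{1}
$$

We call $I(Z;X)$ the rate, and the infimum runs over all representations of finite rate. Variables take values in standard Borel spaces, so they may be discrete or continuous. All auxiliary variables are jointly independent of $Y$ given $X$. Information is in nats.

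Ngampruetikorn and Schwab [2] studied this problem at the learning onset $\beta_c$, where informative representations first appear. They computed the response of the rate to a change in $\beta$. They also found that a discrete representation captures the onset for Gaussian variables as well as the continuous solution of Ref [3], and read this as a sign of a degenerate minimum. Here we show that response and degeneracy are related throughout the informative regime, for arbitrary data.

## 2 Degeneracy

A value $z$ of the representation, or *letter*, matters only through its posterior $p(x|z)$. Relabeling or duplicating letters is therefore harmless. The degeneracy of interest is a large supply of letters with different posteriors.

The rate alone does not limit this supply. If $X$ is uniform and $Z$ is a random half of the alphabet containing $X$, the rate is one bit, yet the number of letters is exponential in the alphabet size.

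The loss is linear under time sharing. A family of minimizers can thus be merged into one minimizer that records which member was used, and it suffices to study a single $Z$. We describe it by a variable $B$, jointly distributed with $(X,Z)$, and judge the description by three numbers:

- its *length* $I(B;Z)$;
- the information it *adds*, $I(B;X|Z)$;
- the information it *misses*, $I(Z;X|B)$.

Taking $B=Z$ adds and misses nothing, but its length can be infinite. Taking $B=X$ is short but adds too much. Our main result is that near-optimality controls all three numbers at once.

**Theorem 1.** *Let $\beta\ge1$, $R>0$ and $h,\varepsilon\in(0,1]$, and put $\beta'=\beta/(1+h)$. Suppose*

$$
I(Z;X)\le R,\qquad \Delta_\beta(Z)\le\varepsilon^2hR,\qquad \Delta_{\beta'}(Z)\le\varepsilon^2hR. \tag{2}
$$

*Then there is a description $B$ with*

$$
I(B;Z)\le CR,\qquad I(B;X|Z)\le\varepsilon R,\qquad I(Z;X|B)\le6\varepsilon R, \tag{3}
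$$

*where $C$ depends only on $(\beta,h,\varepsilon)$ and $\ln C=O\big((\beta/\varepsilon h)^3\ln2\beta\big)$.*

### 2.1 Information response

Condition (2) is a statement about response. Every representation $U$ satisfies

$$
hI(U;X)=(1+h)L_{\beta'}(U)-L_\beta(U). \tag{4}
$$

Let $Z$ and $Z'$ minimize $L_\beta$ and $L_{\beta'}$, with rates $R$ and $R'$. Applying Eq (4) to both gives

$$
(1+h)\Delta_{\beta'}(Z)+\Delta_\beta(Z')=h(R-R'). \tag{5}
$$

Hence $R'\le R$, and both minimizers obey (2) whenever $R-R'\le\varepsilon^2R$.

This holds for most $\beta$. Consider an interval on which the optimal rate grows from $R_1>0$ to $R_2$, and restrict to $\beta$ and $\beta'$ inside it. Monotonicity gives $\int\ln(R/R')\,d\ln\beta\le h\ln(R_2/R_1)$. The exceptional values of $\ln\beta$ therefore have measure at most $h\varepsilon^{-2}\ln(R_2/R_1)$.

## 3 Multiscale Theory

We build a sequence of ever finer descriptions of $Z$. At the fine end, any undescribed information that still lowered the loss could be duplicated many times, which would contradict near-optimality. The main step carries this conclusion back to the coarse end, where the description adds almost nothing to $Z$.

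In this section we assume only $I(Z;X)\le R$ and $\delta\equiv\Delta_\beta(Z)\le R$. Fix $\Lambda\ge1$ and $0<\theta\le1/2$, and define

$$
t_1=1+\big\lceil\log_{1+\theta}(1/\theta)\big\rceil,\qquad
t_2=t_1+\big\lceil\log_{1+\theta}(\Lambda/\theta^2)\big\rceil,\qquad
T=t_2+\lceil\theta^{-3}\rceil .
$$

For $1\le t\le T$ we use two prices and a tolerance,

$$
\lambda_t=\Lambda(1+\theta)^{t_1-t},\qquad
\gamma_t=\theta\beta^{t-T},\qquad
\kappa=\frac{\theta R}{\beta T}. \tag{6}
$$

Note that $\lambda_1\ge\Lambda/\theta$, $\lambda_{t_1}=\Lambda$, $\lambda_{t_2}\le\theta^2$ and $\gamma_t\le\theta$.

Let $B_0$ be constant. Given $B_{t-1}$, consider all extensions $B=(B_{t-1},A)$, where $A$ is jointly distributed with $(X,Z,B_{t-1})$. Assign each the cost

$$
I(Z;X|B)+\lambda_tI(B;X|Z)+\gamma_tI(B;Z). \tag{7}
$$

Choose $B_t=(B_{t-1},A_t)$ with cost within $\kappa$ of the infimum and no larger than the cost of a constant $A$. We write

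$$
\begin{gathered}
w_t=I(Z;X|B_t),\qquad u_t=I(Z;Y|B_t),\qquad m_t=I(B_t;Z),\\
a_t=I(B_t;X|Z),\qquad b_t=I(B_t;Y|Z).
\end{gathered}
$$

Comparison with the constant extension gives

$$
\lambda_t(a_t-a_{t-1})+\gamma_t(m_t-m_{t-1})\le w_{t-1}-w_t. \tag{8}
$$

Both increments on the left are nonnegative, and $u_t\le w_t\le R$. Since $\lambda_t$ decreases geometrically and $\gamma_t$ does not decrease, summing Eq (8) yields

$$
a_t\le R/\lambda_t,\qquad m_t\le R/\gamma_1,\qquad \sum_{t=1}^T\lambda_ta_t\le2R/\theta. \tag{9}
$$

In particular, all these quantities are finite.

Both $B_t$ and $(B_t,Z)$ are representations of $X$. By the chain rule their excess losses are

$$
D_t\equiv\Delta_\beta(B_t,Z)=\delta+a_t-\beta b_t\ge0,
\qquad
\Delta_\beta(B_t)=D_t+E_t, \tag{10}
$$

where $E_t\equiv\beta u_t-w_t$. Thus $E_t$ is the benefit of the part of $Z$ that $B_t$ misses. We need to show that it is small at a coarse level.

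### 3.1 Neighboring scales

We first bound what $A_{t+1}$ reveals about the relation between $Z$ and $Y$.

Draw an auxiliary target $Y'$ from $p(y|X)$. Then draw $\tilde A$ from the conditional law of $A_{t+1}$ given $(Y,Z,B_t)$, evaluated at $(Y',Z,B_t)$. The tuple $(\tilde A,Y',Z,B_t)$ has the same law as $(A_{t+1},Y,Z,B_t)$. Moreover, $\tilde A$ is independent of $X$ given $(Y',Z,B_t)$. Therefore

$$
\begin{aligned}
I(Z;X|B_t,\tilde A)
&\le I(Z;Y'|B_t,\tilde A)+I(Z;X|Y',B_t,\tilde A)\\
&\le u_{t+1}+I(Z,\tilde A;X|Y',B_t)\\
&=u_{t+1}+I(Z;X|Y',B_t)\\
&=u_{t+1}+w_t-u_t .
\end{aligned} \tag{11}
$$

The same two properties give

$$
I(\tilde A;X|Z,B_t)\le b_{t+1}-b_t,\qquad I(\tilde A;Z|B_t)=m_{t+1}-m_t .
$$

Now $(A_t,\tilde A)$ was an admissible choice at level $t$, so it cannot lower the cost (7) by more than $\kappa$. This means

$$
u_t-u_{t+1}\le\lambda_t(b_{t+1}-b_t)+\gamma_t(m_{t+1}-m_t)+\kappa. \tag{12}
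$$

Multiply Eq (12) by $\beta$ and combine it with Eq (8) at level $t+1$. The length terms cancel because $\gamma_{t+1}=\beta\gamma_t$. Using $\lambda_t=(1+\theta)\lambda_{t+1}$, we obtain

$$
E_t-E_{t+1}\le\lambda_t(D_t-D_{t+1})+\theta\lambda_{t+1}(a_{t+1}-a_t)+\beta\kappa. \tag{13}
$$

By Eqs (6) and (8), the last two terms sum over all levels to at most $2\theta R$. Summation by parts then gives, for $1\le i<j\le T$,

$$
E_i\le E_j+\lambda_iD_i-\sum_{t=i+1}^{j-1}(\lambda_{t-1}-\lambda_t)D_t-\lambda_{j-1}D_j+2\theta R. \tag{14}
$$

### 3.2 Fine scales

By the last bound in Eq (9), some level $j$ with $t_2<j\le T$ has $\lambda_ja_j\le2\theta^2R$. Put $S=\lceil\theta/\lambda_j\rceil\le2\theta/\lambda_j$. Let $V=(Z_1,\dots,Z_S)$ consist of fresh independent draws from the law of $Z$ given $(X,B_j)$.

Write $g=I(Z;V|B_j)\le R$. Appending $V$ to $B_j$ lowers the missed information by $g$ and raises the length by $g$. It raises the added information by

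$$
I(V;X|Z,B_j)\le I(V;X|B_j)\le SR .
$$

Near-optimality of $B_j$ in (7) therefore implies

$$
g\le\lambda_jSR+\gamma_jg+\kappa\le4\theta R. \tag{15}
$$

So the copies have little in common, and their benefits nearly add. For each $s\le S$,

$$
\begin{aligned}
I(Z_s;X|B_j,Z_{<s})&\le w_j,\\
I(Z_s;Y|B_j,Z_{<s})&\ge u_j-I(Z_s;Z_{<s}|B_j)\ge u_j-g .
\end{aligned}
$$

Summing over $s$ and using Eq (10),

$$
S(E_j-\beta g)\le L_\beta(B_j)-L_\beta(B_j,V)\le\Delta_\beta(B_j)\le a_j+2\beta R .
$$

Since $1/S\le\lambda_j/\theta\le\theta$, we conclude that

$$
E_j\le4\beta\theta R+2\theta R+2\beta\theta R\le8\beta\theta R. \tag{16}
$$

### 3.3 Coarse scales

Choose $i\in\{1,\dots,t_1\}$ to minimize $D_i$. In Eq (14), use $D_t\ge D_i$ for $t\le t_1$ and $D_t\ge0$ afterwards. This leaves

$$
E_i\le E_j+\Lambda D_i+2\theta R .
$$

Equations (9) and (10) give $D_i\le D_1\le\delta+\theta R/\Lambda$. Together with Eq (16), these bounds show that $B=B_i$ satisfies

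$$
\boxed{\;
\begin{gathered}
\Delta_\beta(B)\le(1+\Lambda)\delta+12\beta\theta R,\\
I(B;X|Z)\le R/\Lambda,\qquad I(B;Z)\le\theta^{-1}\beta^TR,
\end{gathered}\;} \tag{17}
$$

where $T=O(\theta^{-1}\ln\Lambda+\theta^{-3})$.

To prove Theorem 1, take $\Lambda=1/\varepsilon$ and $\theta=\varepsilon h/12\beta$. Equation (17) gives the first two bounds in (3), the stated size of $C$, and $\Delta_\beta(B)\le3\varepsilon hR$. Applying Eq (4) to $Z$ and $B$,

$$
h\,[I(Z;X)-I(B;X)]\le(1+h)\Delta_{\beta'}(Z)+\Delta_\beta(B)\le5\varepsilon hR .
$$

Finally,

$$
I(Z;X|B)=I(Z;X)-I(B;X)+I(B;X|Z)\le6\varepsilon R. \qquad\blacksquare
$$

## 4 Consequences

**A common codebook.** Theorem 1 applies to every mixture of good representations, so a minimax argument gives one codebook for all of them. Take finite alphabets with $p(x)>0$, and compare posteriors by the Rényi divergence of order one half,

$$
d(r,c)=-2\ln\sum_x\sqrt{r(x)c(x)} .
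$$

We also consider individual letters. With $r_Y(y)=\sum_xp(y|x)r(x)$, the first-order gain from introducing a rare letter with posterior $r$ is [2]

$$
\Phi_\beta(r)=\beta D_{\rm KL}(r_Y\|p_Y)-D_{\rm KL}(r\|p_X).
$$

**Theorem 2.** *Fix $R,\beta,h,\varepsilon$ and $C$ as in Theorem 1.*

*(a) There is one probability measure $\nu$ on distributions over the source alphabet with the following property. For every $Z$ obeying (2), with probability at least $1-\sqrt\varepsilon$ over its letter $z$,*

$$
\nu\{c:\ d(p(\cdot|z),c)\le18\sqrt\varepsilon R\}\ge\tfrac12e^{-9CR/\sqrt\varepsilon}. \tag{18}
$$

*(b) Let $\mathcal N$ be the set of $r$ with $D_{\rm KL}(r\|p_X)\le R$ that maximize both $\Phi_\beta$ and $\Phi_{\beta'}$ to within $\varepsilon^2hR$. There is one $\nu$ such that every $r\in\mathcal N$ satisfies*

$$
\nu\{c:\ d(r,c)\le18\varepsilon R\}\ge\tfrac12e^{-9CR}. \tag{19}
$$

The proof is in Appendix A. A constant multiple of $e^{O(R)}$ independent draws from $\nu$ thus approximates any such letter with high probability, whichever optimizer produced it.

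**Learning onset.** Set $\beta'=\beta_c$ in part (b). The letters that appear at the onset are the nontrivial maximizers of $\Phi_{\beta_c}$, whose maximum is zero. One with divergence $R$ has $\Phi_\beta=hR$. All of these belong to $\mathcal N$ provided $\max\Phi_\beta\le(1+\varepsilon^2)hR$. The onset can therefore be highly degenerate at divergence $R$ only if letters of larger divergence overtake these just above $\beta_c$.

**Learning from examples.** For exact minimizers the description needs no access to $X$. Let $\iota=\ln[dP_{ZX}/d(P_Z\otimes P_X)]$ be the information density. Let $X_1,\dots,X_n$ be further examples of the same category, drawn independently from $p(x|Z)$.

**Theorem 3.** *Let $\beta,\beta',h,\varepsilon$ be as in Theorem 1. Let $Z$ minimize $L_\beta$ with rate $R$, and let some minimizer of $L_{\beta'}$ have rate $R'$. Suppose $K\ge2$ satisfies $\mathbb E\,\iota^2\le K^2$ and $R\ge1/K$. Then there is a variable $\hat Z$, generated from $Z$ alone, with*

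$$
I(\hat Z;Z)\le MR,\qquad I(Z;X|\hat Z)\le R-R'+3\varepsilon R. \tag{20}
$$

*Here $M=C'K^{O(\beta\ln\beta/\varepsilon h)}$, and $C'$ obeys a bound of the same form as $C$. Moreover, for $n\ge M/\varepsilon$,*

$$
I(Z;X|X_1,\dots,X_n)\le R-R'+4\varepsilon R. \tag{21}
$$

The proof is in Appendix B. Equation (21) is a fluctuation–response inequality. The left side is what $n$ examples leave undetermined about a category, and the leading term on the right is the response of the rate. The number of examples is polynomial in $K$ and does not depend on the dimension.

## 5 Degeneracy for Gaussian Variables

Let $(X,Y)$ consist of $N$ independent standard Gaussian pairs with correlation $0<\rho<1$. The onset is $\beta_c=\rho^{-2}$. Above it, an optimal $Z$ is Gaussian [3], with squared correlation $\varrho$ to each source coordinate:

$$
\varrho=\frac{\beta-\beta_c}{\beta-1},\qquad R(\beta)=\frac N2\ln\frac{\beta-1}{\beta_c-1}.
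$$

A direct calculation gives

$$
I(Z;X|X_1,\dots,X_n)=\frac N2\ln\frac{1+n\varrho}{1+(n-1)\varrho}=R(\beta)-R(\beta_n), \tag{22}
$$

where $\beta_n=\beta-(\beta-\beta_c)/(1+n\varrho)$. In this case the undetermined information equals a response exactly.

For a lower bound we use Nelson's hypercontractivity theorem in entropic form [4, 5]. If $s,t\in(0,1)$ and $(1/s-1)(1/t-1)\ge\varrho$, every joint law $Q$ satisfies

$$
sD_{\rm KL}(Q_X\|P_X)+tD_{\rm KL}(Q_Z\|P_Z)\le D_{\rm KL}(Q\|P_{XZ}).
$$

Take $s=1/2$, $t=1/(1+\varrho)$ and $Q=P_{XZ|B}$, and average over $B$. This gives $\frac12I(B;X)\le\varrho I(B;Z)+I(B;X|Z)$. Any description meeting the last two bounds in (3) therefore has

$$
I(B;Z)\ge\frac{1-8\varepsilon}{2\varrho}\,R. \tag{23}
$$

The linear dependence on $R$ is thus optimal, and the constant must grow at least as $(\beta-\beta_c)^{-1}$ near this onset.

Two further examples show that the other features of Theorem 1 are needed.

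**One value of $\beta$ is not enough.** Let $Y$ equal $X$ with probability $1/\beta$ and be erased otherwise. Every representation has zero loss and is optimal. In the Gaussian encoder above, send $\varrho\to0$ and $N\to\infty$ at fixed $R$. By Eq (23), the required length diverges.

**Near-minimizers need some added information.** Let $Y=X=(J,A)$ be uniform on $\{1,\dots,N\}\times\{1,\dots,q\}$. Let $Z=(z_1,\dots,z_N)$ be uniform subject to $z_J=A$. Its rate is $\ln q$ and its excess loss at $\beta>1$ is $(\beta-1)\ln N$, so (2) holds for $\beta'>1$ and large $q$. The $z_j$ are independent, so any $B$ generated from $Z$ alone has $I(B;X)\le I(B;Z)/N$, and $N$ is arbitrary.

## 6 Comparisons to Previous Works

Cardinality bounds show that *some* optimal or nearly optimal representation has few letters [6–9]. Those bounds depend on the size of the source or target alphabet, and they do not constrain the other minimizers. Our results concern every representation obeying (2), and no alphabet size enters. To our knowledge, no bound of this kind was known.

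Bifurcation and perturbation theories describe individual solution branches and their symmetries [2, 10, 11]. The closest is Ref [2], which supplies both the response and the observation of degeneracy. Its Gaussian example sits at the onset, where the logarithmic response diverges and Eq (23) rules out a uniform bound.

Several ingredients of our proof are borrowed.

- The variable $\tilde A$ is an instance of the copy construction of Zhang and Yeung [12].
- Testing an optimizer against independent copies of itself follows the doubling arguments of Lieb [13] and of Geng and Nair [14].
- Refining a variable until further information no longer pays is familiar from Tao's entropic regularity lemma [15].
- The geometric sequence of prices resembles van Handel's interpolation approach to chaining [16].
- The last step of Appendix B is the standard pinning argument [17].

What we add is the recursion (13). It balances the two prices so that the error does not grow with the number of scales.

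## 7 Discussion & Outlook

We have shown that large degeneracy in the IB problem requires a rapid change in the optimal rate. Elsewhere, the complexity of the optimal letters is set by the information they extract. The result also covers several targets, since $\sum_k\beta_kI(Z;Y_k)$ with $\beta_k\ge0$ is a multiple of the information about one randomly chosen, labeled target.

The theorem has limits. It gives closeness to within a fraction of $R$, and it does not give uniqueness. Our constant is exponential in a power of $1/\varepsilon h$, whereas the Gaussian example forces only polynomial growth. We do not know which is correct. Nor do we know whether the dependence on $K$ in Theorem 3 can be removed, as Eq (22) suggests.

The proof also does not compute the codebook, and solving the IB problem to high precision is NP-hard [18]. Whether the small number of good letters can be exploited to find them remains open.

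## Appendix A: Construction of the common codebook

Identify a representation with the law $\mu$ of its posterior $r$. For part (a), let $\mathcal M$ be the set of laws arising from representations that obey (2). It is convex, because rate and loss are affine in $\mu$.

For part (b), let $\mathcal M$ contain all laws on $\mathcal N$. Such a law defines a representation of the source $\bar r=\mathbb E_\mu r$, with the same channel $p(y|x)$. Its rate is at most $\mathbb E_\mu D_{\rm KL}(r\|p_X)\le R$. Every representation $U$ of this source has loss $\Phi_\beta(\bar r)-\mathbb E\,\Phi_\beta(p(\cdot|U))$, and likewise at $\beta'$. Hence (2) holds for the source $\bar r$.

Put $\gamma=\varepsilon/C$ and let $c_0$ be the uniform distribution. For a probability measure $\omega$ on the simplex, define

$$
\nu_\omega=e^{-CR}\omega+(1-e^{-CR})\delta_{c_0},\qquad
G(r,\omega)=-\gamma\ln\int e^{-d(r,c)/\gamma}\,\nu_\omega(dc).
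$$

The function $G$ is nonnegative and convex in $\omega$. The atom at $c_0$ makes it bounded and jointly continuous.

Given $\mu\in\mathcal M$, take $B$ from Theorem 1. Write $r_Z=p(\cdot|Z)$ and $c_B=p(\cdot|B)$, and let $\omega$ be the law of $c_B$. Every distribution $s$ satisfies $d(r,c)\le D_{\rm KL}(s\|r)+D_{\rm KL}(s\|c)$. Choosing $s=p(\cdot|Z,B)$ gives

$$
\mathbb E\,d(r_Z,c_B)\le I(B;X|Z)+I(Z;X|B)\le7\varepsilon R .
$$

The Gibbs variational principle then yields

$$
\mathbb E_\mu G(r,\omega)\le\gamma CR+\mathbb E\,d(r_Z,c_B)+\gamma I(B;Z)\le9\varepsilon R. \tag{24}
$$

The left side is affine in $\mu$. It is also convex and continuous in $\omega$, which ranges over a weakly compact convex set. Under these conditions the minimum over $\omega$ and the supremum over $\mu$ can be exchanged [19]. A single $\omega$ therefore satisfies Eq (24) for all $\mu\in\mathcal M$. Set $\nu=\nu_\omega$.

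Suppose $G(r,\omega)\le A$ with $A>0$. Write $v=e^{-A/\gamma}$ and $\pi=\nu\{c:d(r,c)\le2A\}$. Then $v\le\pi+(1-\pi)v^2$, so

$$
\pi\ge\frac{v}{1+v}\ge\tfrac12e^{-A/\gamma}.
$$

Markov's inequality with $A=9\sqrt\varepsilon R$ proves (a). Taking $\mu$ to be a point mass and $A=9\varepsilon R$ proves (b). $\blacksquare$

## Appendix B: Descriptions without access to the source

Apply Eq (17) with $\delta=0$ and

$$
\theta=\frac{\varepsilon h}{12\beta},\qquad \xi=\Big(\frac{\varepsilon^2}{4K^2}\Big)^4,\qquad \Lambda=K/\xi .
$$

Since $R\le K$, we obtain $I(B;X|Z)\le\xi$ and $\Delta_\beta(B)\le\varepsilon hR$. We also obtain $I(B;Z)\le MR$, where $M=\theta^{-1}\beta^T$ has the stated size. Applying Eq (4) to $B$ and to the minimizer at $\beta'$ gives $I(B;X)\ge R'-\varepsilon R$.

Draw $\hat Z$ from $P_{B|Z}$, independently of $X$ given $Z$, so that $I(\hat Z;Z)=I(B;Z)$. Let $P$ and $P'$ be the laws of $(B,Z,X)$ and $(\hat Z,Z,X)$. Then $D_{\rm KL}(P\|P')\le\xi$. By Pinsker's inequality, the measure $\sigma=(P-P')_+\le P$ has mass at most $\sqrt\xi$.

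Let $f=dP_{BX}/d(P_B\otimes P_X)$ and $\chi=\ln[(1-\varepsilon)f+\varepsilon]$. The variational formula for relative entropy and the concavity of the logarithm give

$$
I(\hat Z;X)\ge\mathbb E_{P'}\chi,\qquad \mathbb E_P\chi\ge(1-\varepsilon)I(B;X).
$$

To compare these expectations, write $\ln f=\iota+j-k$, where $j$ and $k$ are the information densities of $I(B;X|Z)$ and $I(Z;X|B)$. Since $j=\ln(dP/dP')$, we have $\mathbb E_Pj_-\le\sqrt\xi$, and hence $\mathbb E_Pj_+\le\xi+\sqrt\xi$. Also $P(k<-t)\le e^{-t}$, so $\mathbb E_Pk_-^2\le2$. Using $\ln\varepsilon\le\chi\le(\ln f)_+$ and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\mathbb E_P\chi-\mathbb E_{P'}\chi
&\le\int\big(\iota_++j_++k_-+\ln(1/\varepsilon)\big)\,d\sigma\\
&\le\xi^{1/4}\big(K+4+\ln(1/\varepsilon)\big)\\
&\le4K\xi^{1/4}/\varepsilon=\varepsilon/K\le\varepsilon R .
\end{aligned}
$$

Thus $I(\hat Z;X)\ge R'-3\varepsilon R$. Since $I(Z;X|\hat Z)=R-I(\hat Z;X)$, this proves Eq (20).

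For Eq (21), take $\hat Z,X,X_1,\dots,X_n$ to be independent given $Z$. By the chain rule and data processing,

$$
\sum_{i=0}^{n-1}I(\hat Z;X|X_1,\dots,X_i)=I(\hat Z;X_1,\dots,X_n)\le MR .
$$

Some $i<n$ therefore satisfies

$$
I(Z;X|X_1,\dots,X_i)\le MR/n+I(Z;X|\hat Z).
$$

The left side does not increase with $i$, and $MR/n\le\varepsilon R$. This proves Eq (21). $\blacksquare$
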